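\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\AST}{\mathsf{AST}}
\newcommand{\real}{\mathsf{real}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rel}{\mathrel{\triangleright}}
\newcommand{\tp}{^{\mathsf T}}

\title{Backpropagation through Collisions:\\ A Dichotomy for Discrete-Output Effects with Smooth Handlers}
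\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of reverse-mode automatic differentiation for effectful programs whose evaluation merges equal outcomes, as exact probabilistic inference does. The setting is a first-order language with smooth primitives, finitely branching algebraic operations, and a smooth handler on $\R^p$ whose invocations may be nested.

We prove a dichotomy that covers every such handler. Either each call of a primitive in the merged evaluation needs just one call of its transposed derivative, or there are programs that call a primitive $\R^N\to\R^N$ once and that no deterministic algorithm can differentiate with fewer than $N$ queries to it. In the second case, the Strong Exponential Time Hypothesis also excludes time $O(T^{2-\varepsilon})$ for explicit primitives, where $T$ is the cost of the merged evaluation.

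Suppose that some binary combination of the operations has everywhere invertible partial derivatives. Then the first case occurs exactly when a local diffeomorphism turns every operation into a scalar-weighted sum plus a constant. For weighted sums we compute the gradient, at every input, in time $O(T)$ with unit-cost real arithmetic. Under this hypothesis, and up to signs and coordinates, the effects with cheap gradients under merging are therefore the combinations of finite probability, multiset non-determinism, exceptions and additive accumulation.
\end{abstract}

\section{Introduction}

Reverse-mode automatic differentiation (AD) owes its usefulness to the \emph{cheap gradient principle}: the gradient of a straight-line program costs a constant multiple of its evaluation \citep{baur1983,griewank2008}. Combinatory Homomorphic Automatic Differentiation (CHAD) derives reverse mode from the semantics of a programming language \citep{vakar2022}, and for pure programs it can be implemented so as to respect this principle \citep{smeding2024}.

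Effects change what evaluation costs. A finitely branching computation can be unfolded into the tree of its executions, to which ordinary backpropagation applies. But the tree is often exponentially large. Exact inference avoids building it: when two branches \emph{collide}, that is, produce the same outcome, it merges them and runs the rest of the program once. A collision may depend on the current values of the parameters. The merged branches then have equal values and different derivatives, and an arbitrarily small perturbation undoes the saving.

\citet{simm2026} extended CHAD to finite probability and showed how to propagate cotangents correctly through such collisions. They also treated multiset non-determinism, exceptions and accumulation. In each of these four examples, a cotangent has a single component for each distinct outcome. For other discrete-output effects, their correctness theorem takes suitable lifted monads as given, and they do not analyse cost. It is therefore natural to ask how far the four examples are representative. For which effects can a program be differentiated at the cost of its merged evaluation?

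We answer this question for smooth handlers on $\R^p$. One invariant of the handler, its \emph{collision rank}, decides between one derivative query per primitive call and, in the worst case, as many queries as a full Jacobian takes. For handlers with a non-degenerate binary operation, we identify the favourable case explicitly and show that it admits a linear-time algorithm. Up to signs and a change of coordinates, it consists of the combinations of the four examples above.

\subsection{Motivating example: sensitivities of a recombining lattice}
\label{sec:example}

A project has $n$ stages, and stage $i$ earns $\theta_i$ with probability $1/2$. Its expected utility is
\[
F(\theta)=\mathbb E\, f(\theta_1\epsilon_1+\dots+\theta_n\epsilon_n),
\]
where $f$ is smooth and the $\epsilon_i\in\{0,1\}$ are independent and uniform. At $\theta=(1,\dots,1)$, the running total takes $i+1$ values after stage $i$, so merging evaluates $F$ in $O(n^2)$ steps. At a generic nearby point there are $2^n$ totals.

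Differentiating the code that performs the merges gives the wrong answer. For $n=2$, suppose it retains $\theta_1$ as the representative of the colliding totals $\theta_1$ and $\theta_2$. It then reports $\partial_2F=\frac14f'(2)$, whereas the true value is $\frac14f'(1)+\frac14f'(2)$. We shall obtain the correct gradient in $O(n^2)$ steps from a general theorem.

Now let the language also contain decisions, valued by the soft maximum $\log(e^v+e^{v'})$. Programs that use only decisions turn out to have cheap gradients, as do programs that use only chance. The language with both does not (Section~\ref{sec:return}).

\subsection{Contributions and Outline}

First, we define collision rank and prove a rigidity theorem. A handler of rank one that has a binary operation with invertible partial derivatives is a weighted sum in suitable coordinates (Section~\ref{sec:rank}). No algebraic law, such as associativity or commutativity, is assumed.

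Second, for every handler of rank one, we give a tangent transformation that follows the merged evaluation step by step (Section~\ref{sec:language}). A logical relation shows that it is correct at every input (Section~\ref{sec:correctness}). It allows nested handlers, computations that return computations, and weights that cancel.

Third, we show that its transpose uses one derivative query per primitive call, and that it runs in linear time for weighted sums. For every handler of higher rank, we prove an unconditional query lower bound and a conditional time lower bound. Both use nested handler invocations, at an input where outcomes collide. These results combine into the Dichotomy Theorem (Theorem~\ref{th:main}).

Finally, we show that the linear bound is particular to first derivatives. Already for finite probability, the Strong Exponential Time Hypothesis (SETH) excludes computing a $k$-th derivative in one scalar parameter in time $O(T^{k-\varepsilon})$, for each $k\ge2$ (Section~\ref{sec:beyond}).

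\section{The Collision Rank of a Handler}
\label{sec:rank}

This section concerns handlers alone. We define the invariant, compute it in examples, and classify the non-degenerate handlers of rank one. Throughout, $V=\R^p$ with $p\ge1$, and smooth means $C^\infty$.

\subsection{Trees and leaf derivatives}

A \emph{discrete-output signature} is a set of symbols $\omega$, each with a parameter dimension $q_\omega\ge0$ and a finite arity $n_\omega\ge0$. A \emph{smooth handler} $h$ assigns to each symbol a smooth map
\[
h_\omega:\R^{q_\omega}\times V^{n_\omega}\to V.
\]
The set $\AST(X)$ of \emph{trees} over $X$ is generated by leaves $x\in X$ and nodes $\omega_r(t_1,\dots,t_{n_\omega})$ with $r\in\R^{q_\omega}$. For finite $X$, folding the handler over a tree $t$ gives a smooth map $t^h:V^X\to V$.

A variable may label several leaves. For a leaf $o$ of $t$, the \emph{leaf derivative}
\[
\partial_ot:V^X\to\End(V)
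\]
is the derivative of the fold with respect to the value at $o$ alone. It is the product of the Jacobians along the path from the root to $o$. The partial derivative $\partial_xt^h$ is the sum of the $\partial_ot$ over the leaves labelled $x$.

\begin{definition}[Collision rank]
The \emph{collision rank} of $x$ in $t$ is the dimension of the real linear span of the functions $\partial_ot$, where $o$ ranges over the leaves labelled $x$. A handler has \emph{rank one} if all its collision ranks are at most $1$. Otherwise it is \emph{separating}.
\end{definition}

The span is taken with constant coefficients. Thus rank one says that the relative influence of two leaves with the same label does not depend on the valuation.

\begin{lemma}\label{lem:twopoint}
If $h$ is separating, there is a tree $u$ over variables $x_0,x_1,z_1,\dots,z_s$ for which the functions
\[
(v,z)\mapsto\partial_{x_0}u^h(v,v,z),\qquad (v,z)\mapsto\partial_{x_1}u^h(v,v,z)
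\]
are linearly independent.
\end{lemma}

\begin{proof}
Take two leaves with the same label $x$ and independent leaf derivatives. Relabel them $x_0$ and $x_1$, and let the $z_l$ be the original variables, including $x$. A linear relation between the displayed functions would, on giving $x$ the value $v$, be a relation between the two leaf derivatives.
\end{proof}

Reading one bit of state is separating. Its handler has $V=\R^2$, with one coordinate for each state, and $h_{\kw{get}}(v,v')=(v_1,v_2')$. The two leaves of $\kw{get}(x,x)$ have derivatives $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. Measurement of a qubit, handled on Hermitian matrices by $(v,v')\mapsto P_0vP_0+P_1v'P_1$ for the two basis projections, is separating for the same reason. So is the pair of operations $+$ and $\times$ on $\R$, as the tree $x\times z+x$ shows.

\subsection{Weighted sums}

\begin{definition}[Weighted sum]
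A handler is a \emph{weighted sum} if there are a local diffeomorphism $\Phi:V\to V$ and smooth maps $b_\omega:\R^{q_\omega}\to V$ and $w_{\omega,j}:\R^{q_\omega}\to\R$ such that
\begin{equation}\label{eq:ws}
\Phi\bigl(h_\omega(r;v_1,\dots,v_{n_\omega})\bigr)=b_\omega(r)+\sum_{j}w_{\omega,j}(r)\,\Phi(v_j).
\end{equation}
\end{definition}

The weights are scalars, and they may be negative or zero. With $\Phi=\mathrm{id}$, the definition covers the four examples of \citet{simm2026}:
\[
\begin{aligned}
h_{\kw{cat}_n}(r;v)&=\textstyle\sum_je^{r_j}v_j, &\qquad h_{\kw{choose}_n}(v)&=\textstyle\sum_jv_j,\\
h_{\kw{raise}}(r)&=b(r), & h_{\kw{tell}}(r;v)&=r+v.
\end{aligned}
\]
Conversely, \eqref{eq:ws} describes an operation that accumulates $b_\omega(r)$ and then makes a weighted choice, or raises an exception if $n_\omega=0$.

By induction, each tree then has an offset $b_t\in V$ and weights $w_{t,x}\in\R$ with
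\begin{equation}\label{eq:nf}
\Phi(t^h(v))=b_t+\sum_xw_{t,x}\Phi(v_x).
\end{equation}
The chain rule gives, for a leaf $o$ labelled $x$,
\begin{equation}\label{eq:wsleaf}
\partial_ot(v)=\lambda_o\,D\Phi(t^h(v))^{-1}D\Phi(v_x),
\end{equation}
where $\lambda_o$ is the product of the weights on the path to $o$. Hence every weighted sum has rank one.

\subsection{Recovering weighted sums from rank one}

The converse needs a hypothesis. A signature of unary operations always has rank one, yet the operation $v\mapsto v^2$ on $\R$ violates \eqref{eq:wsleaf}. We say that $h$ \emph{has a choice} if there is a tree $m$ over two variables such that both partial derivatives of $m^h$ are invertible at every point. Sums, averages with positive weights, and soft maxima are choices.

\begin{theorem}[Rigidity]\label{th:rigidity}
A smooth handler on $\R^p$ that has a choice and has rank one is a weighted sum.
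\end{theorem}

\begin{proof}
Write $m$ also for $m^h$, write $m_1,m_2$ for its partial derivatives, and put
\[
Q(v,v')=m_1(v,v')^{-1}m_2(v,v').
\]
In a tree $m(t,t')$, the contributions of $t$ and of $t'$ to the derivative in a given variable are sums of leaf derivatives for that variable. They are therefore linearly dependent. This is our only use of the rank hypothesis.

\emph{Step 1: $Q$ determines all derivatives.} Let $t$ be a tree over $X$ and $x\in X$. In $m(t,x)$, the two contributions for $x$ are $m_1(t^h(v),v_x)\,\partial_xt^h(v)$ and $m_2(t^h(v),v_x)$. The second is not zero, so there is a constant $c_{t,x}$ with
\begin{equation}\label{eq:step1}
\partial_xt^h(v)=c_{t,x}\,Q(t^h(v),v_x).
\end{equation}

\emph{Step 2: $Q$ is a cocycle up to a constant.} Let $u=m(m(x_1,x_2),x_3)$. Its partial derivatives $u_1,u_2,u_3$ are everywhere invertible. For $i\ne j$, consider the tree $m(u,m(x_i,x_j))$, and write $y=(u^h(v),m(v_i,v_j))$. Comparing the two contributions for $x_i$, and then those for $x_j$, gives non-zero constants $c,c'$ with
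\[
m_1(y)\,u_i=c\,m_2(y)\,m_1(v_i,v_j),\qquad m_1(y)\,u_j=c'\,m_2(y)\,m_2(v_i,v_j).
\]
Thus $u_i^{-1}u_j=(c'/c)\,Q(v_i,v_j)$. Since $(u_1^{-1}u_2)(u_2^{-1}u_3)=u_1^{-1}u_3$, there is a constant $\kappa\neq0$ with
\[
Q(v_1,v_2)\,Q(v_2,v_3)=\kappa\,Q(v_1,v_3)\qquad\text{for all }v_1,v_2,v_3\in V.
\]
Put $\vartheta(v)=Q(0,v)$. Multiplying \eqref{eq:step1} on the left by $\vartheta(t^h(v))$ yields
\begin{equation}\label{eq:step2}
\vartheta(t^h(v))\,\partial_xt^h(v)=w_{t,x}\,\vartheta(v_x),\qquad w_{t,x}:=\kappa\, c_{t,x}.
\end{equation}

\emph{Step 3: $\vartheta$ is closed.} Regard $\vartheta$ as a $V$-valued one-form on $V$. For $t=m$, Equation~\eqref{eq:step2} reads $m^*\vartheta=a\,\pi_1^*\vartheta+a'\pi_2^*\vartheta$, where $a\ne0$ because $m_1$ is invertible. Hence
\[
m^*d\vartheta=a\,\pi_1^*d\vartheta+a'\pi_2^*d\vartheta.
\]
The right-hand side vanishes on any pair of vectors $(\xi,0)$, $(0,\xi')$. So $d\vartheta(m_1\xi,m_2\xi')=0$ at $m(v,v')$. As $m_1$ and $m_2$ are invertible, $d\vartheta$ vanishes at every point of the image of $m$, and therefore $m^*d\vartheta=0$. Evaluating the displayed identity on $(\xi,0)$, $(\xi',0)$ now gives $a\,d\vartheta=0$ on all of $V$. By the Poincar\'e lemma, $\vartheta=D\Phi$ for a smooth $\Phi:V\to V$. This map is a local diffeomorphism, since $\vartheta$ is everywhere invertible.

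\emph{Step 4: integration.} Apply \eqref{eq:step2} to $t=\omega_r(x_1,\dots,x_{n_\omega})$, and call the resulting constants $w_{\omega,j}(r)$. Then $\Phi(h_\omega(r;v))-\sum_jw_{\omega,j}(r)\Phi(v_j)$ has zero derivative in $v$, so it is a constant $b_\omega(r)$. Setting $v=0$ in \eqref{eq:step2} shows that $w_{\omega,j}$ is smooth in $r$. Setting $v=0$ in \eqref{eq:ws} then does the same for $b_\omega$.
\end{proof}

\subsection{Slot derivatives}
\label{sec:slots}

Let $h$ have rank one, with or without a choice. For each tree $t$ over a finite set $X$ and each $x\in X$, we fix a \emph{slot derivative} $S_{t,x}:V^X\to\End(V)$. If $h$ is a weighted sum, we fix $\Phi$ and take
\[
S_{t,x}(v)=D\Phi(t^h(v))^{-1}D\Phi(v_x).
\]
Otherwise we take the leftmost leaf derivative for $x$ that is not identically zero, or $0$ if there is none. In either case $S_{x,x}=\mathrm{id}$, and every leaf derivative for $x$ is a constant multiple of $S_{t,x}$. In particular,
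\begin{equation}\label{eq:weight}
\partial_xt^h=w_{t,x}\,S_{t,x}
\end{equation}
for a scalar $w_{t,x}$, which we take to be $0$ if $S_{t,x}=0$. For weighted sums it is the weight in \eqref{eq:nf}.

Slot derivatives are compatible with substitution. Let $t$ be a tree over $\{1,\dots,n\}$, let $t_i$ be a tree over $\{1,\dots,n_i\}$, and let $c$ map the pairs $(i,j)$ to $\{1,\dots,n'\}$. Form $t'$ by replacing each leaf $i$ of $t$ with $t_i$, whose leaves $j$ are relabelled $c(i,j)$. For $v\in V^{n'}$, put
\begin{equation}\label{eq:subst}
v^i=(v_{c(i,j)})_j,\qquad \bar v=(t_i^h(v^i))_i,\qquad\text{so that}\quad (t')^h(v)=t^h(\bar v).
\end{equation}
Then there are constants $\kappa_{ij}$ with
\begin{equation}\label{eq:kappa}
S_{t,i}(\bar v)\,S_{t_i,j}(v^i)=\kappa_{ij}\,S_{t',c(i,j)}(v).
\end{equation}
For weighted sums this holds with $\kappa_{ij}=1$. In the other case, the left-hand side is zero or is the derivative of a leaf of $t'$ labelled $c(i,j)$.

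\section{Programs and their evaluation}
\label{sec:language}

\subsection{Source language}

We use the first-order monadic language of \citet{simm2026}, with $n$-ary products and sums and with operations presented as generic effects:
\[
\begin{aligned}
\tau::={}&\real\mid\tau_1\times\dots\times\tau_n\mid\tau_1\sqcup\dots\sqcup\tau_n\mid\kw M\tau,\\
e::={}&x\mid\kw{let}\ x=e\ \kw{in}\ e'\mid\tup{e_1,\dots,e_n}\mid\kw{pr}_je\mid\kw{in}_je\mid\kw{case}\ e\ \kw{of}\ \{\kw{in}_jx_j\to e_j\}_j\\
&\mid g(e)\mid\kw{return}(e)\mid\kw{bind}(e;x.e')\mid\omega(e)\mid\kw{handle}(e).
\end{aligned}
\]
We write $\real^n$ for the $n$-fold product of $\real$, and $\underline n$ for the $n$-fold sum of the empty product. The primitives $g:\real^a\to\real^b$ denote smooth maps and include the real constants, addition and multiplication. The effectful constructs have types $\omega:\real^{q_\omega}\to\kw M\,\underline{n_\omega}$ and $\kw{handle}:\kw M\,\real^p\to\real^p$. The other typing rules are the usual ones.

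In the \emph{reference semantics}, $\sem{\kw M\tau}=\AST\sem\tau$. Return forms a leaf, bind substitutes at the leaves, $\omega(r)$ denotes $\omega_r(\kw{in}_1\tup{},\dots,\kw{in}_{n_\omega}\tup{})$, and $\kw{handle}$ folds $h$. A \emph{program} is a term $\theta:\real^n\vdash e:\real$. Its denotation $F:\R^n\to\R$ is smooth, since no construct branches on a real number. Replacing $\AST$ by a quotient monad for which $h$ is an algebra, such as finite distributions for the operations $\kw{cat}_n$, does not change $F$.

\subsection{Sharing evaluation}

A \emph{shared value} is a real number, a tuple or injection of shared values, or a \emph{computation}
\[
[t;x_1,\dots,x_n].
\]
Here $t$ is a tree over the \emph{slots} $1,\dots,n$, and the shared value $x_i$ is the \emph{outcome} in slot $i$. Equality of shared values is structural, up to permutation of slots. If $h$ is a weighted sum, we relax it by requiring only that the two trees have the same fold $t^h$. For finite probability, this identifies different presentations of the same weights.

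A \emph{sharing evaluation} is call-by-value and treats the pure constructs as usual. It evaluates $\kw{return}(x)$ to $[1;x]$. It evaluates $\omega(r)$ to $[\omega_r(1,\dots,n_\omega);\kw{in}_1\tup{},\dots,\kw{in}_{n_\omega}\tup{}]$, and it handles $[t;x_1,\dots,x_n]$ by returning $t^h(x_1,\dots,x_n)$. For $\kw{bind}(e;x.e')$ it proceeds as follows.
\begin{enumerate}
\item Evaluate $e$ to $[t;x_1,\dots,x_n]$.
\item For each slot $i$, evaluate $e'$ once with $x=x_i$, obtaining $[t_i;y_{i1},\dots,y_{in_i}]$. We call this the \emph{run} for slot $i$.
\item Choose a surjection $c$ from the pairs $(i,j)$ onto some $\{1,\dots,n'\}$ that identifies only pairs with equal outcomes. Keep one outcome $y_l$ from each class, and return $[t';y_1,\dots,y_{n'}]$, with $t'$ the substituted tree of Section~\ref{sec:slots}.
\end{enumerate}
The evaluation is \emph{maximal} if it always identifies all pairs with equal outcomes. For finite probability, the slots of a maximal evaluation are the atoms of the distribution.

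The \emph{size} of a real is $1$. The size of any other shared value is $1$ plus the sizes of its components or outcomes. The \emph{cost} $T$ of an evaluation is the size of its input, plus $1$ for each step, plus the following charges:
\begin{itemize}
\item $n$ for forming an $n$-tuple, or for handling a computation with $n$ slots;
\item a given number $c_g\ge a+b$ for calling $g:\real^a\to\real^b$, and $q_\omega+n_\omega$ for $\omega$;
\item for a bind, $n+\sum_in_i$ and the size of each outcome discarded in step~3.
\end{itemize}
We take $c_g=O(1)$ for constants, addition and multiplication. Values are passed by reference, so variables and projections have unit cost.

The cost omits the search for collisions and the work of storing and folding trees. This makes upper bounds in terms of $T$ stronger. The programs in our lower bounds have trees of bounded size, and the evaluation costs stated for them also cover the omitted work.

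\subsection{Tangent transformation}
\label{sec:tangent}

Assume that $h$ has rank one. Each shared value has a tangent space. It is $\R$ for a real, a direct sum for a tuple, and the tangent space of the argument for an injection. For computations,
\[
\Tan[t;x_1,\dots,x_n]=C^\infty(V^n,V)\oplus\bigoplus_{i=1}^n\Tan(x_i).
\]
In an element $(\zeta,(\mu_i)_i)$, the function $\zeta$ records the variation of the operation parameters. The vector $\mu_i$ records a weighted total of the displacements of all leaves in slot $i$. Equal values have the same tangent space, after permuting slots.

To a sharing evaluation of $e$ in an environment $\gamma$, with result $y$, we associate a linear map $L:\Tan(\gamma)\to\Tan(y)$. The pure constructs follow ordinary forward mode. In particular, a call $g(x)$ applies $Dg(x)$. Three of the effectful constructs act on the tangent of their argument by
\begin{align}
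\kw{return}:&\quad \dot x\mapsto(0,\dot x),\notag\\
\omega:&\quad \dot r\mapsto\bigl(v\mapsto\partial_rh_\omega(r;v)\,\dot r,\ 0\bigr),\notag\\
\kw{handle}:&\quad(\zeta,(\mu_i)_i)\mapsto\zeta(x)+\sum_iS_{t,i}(x)\,\mu_i,\qquad x=(x_1,\dots,x_n).\label{eq:handle}
\end{align}
For a bind, let $(\zeta,(\mu_i)_i)$ be the tangent of $[t;x_1,\dots,x_n]$, and let $L_i$ be the map associated with the run for slot $i$. Put
\begin{equation}\label{eq:run}
(\zeta_i,(\mu_{ij})_j)=L_i(w_{t,i}\,\dot\gamma,\ \mu_i).
\end{equation}
In the notation of \eqref{eq:subst} and \eqref{eq:kappa}, the tangent of the result is
\begin{equation}\label{eq:bind}
\zeta'(v)=\zeta(\bar v)+\sum_iS_{t,i}(\bar v)\,\zeta_i(v^i),\qquad \mu'_l=\sum_{c(i,j)=l}\kappa_{ij}\,\mu_{ij}.
\end{equation}
Each $L_i$ is applied once. Its environment tangent is scaled by the weight of the slot, whereas $\mu_i$ is not. A slot whose weights cancel can therefore still contribute to the derivative.

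\section{Logical relations and correctness}
\label{sec:correctness}

We continue to assume rank one. A perturbation of the input can separate outcomes that were merged. We therefore relate a shared value and its tangent to a curve in the reference semantics, where nothing is merged.

\subsection{Relating curves to shared values}

A \emph{curve} of type $\tau$ is a family $\tilde x(s)\in\sem\tau$, for $s\in\R$, whose injections, tree shapes and operation symbols are constant, and whose real entries and operation parameters are smooth in $s$. Each leaf $o$ of a curve of type $\kw M\tau$ carries a curve $\tilde x_o$ of type $\tau$.

We define $\tilde x\rel(x,\dot x)$, for a shared value $x$ and $\dot x\in\Tan(x)$, by induction on the type. At $\real$ it means $\tilde x(0)=x$ and $\tilde x'(0)=\dot x$. At products it holds componentwise. At sums it requires the same injection and related arguments.

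At $\kw M\tau$, a curve is related to $\bigl([t;x_1,\dots,x_n],(\zeta,(\mu_i)_i)\bigr)$ if each leaf $o$ can be given a slot $i(o)$ and a tangent $\dot x_o$ with $\tilde x_o\rel(x_{i(o)},\dot x_o)$, subject to the following conditions. Let $u_s$ be the tree at time $s$ with each leaf $o$ relabelled $i(o)$. Then
\begin{equation}\label{eq:rel}
u_0^h=t^h,\qquad \frac{\partial u_s^h}{\partial s}\Big|_{s=0}=\zeta,\qquad \sum_{i(o)=i}\partial_ou_0\otimes\dot x_o=S_{t,i}\otimes\mu_i\quad\text{for each }i.
\end{equation}
The last identity is in $C^\infty(V^n,\End(V))\otimes\Tan(x_i)$.

These conditions mention $t$ only through $t^h$ and the $S_{t,i}$. By induction on types, the relation is therefore preserved when a shared value is replaced by an equal one.

\subsection{Correctness Theorem}

\begin{lemma}[Fundamental lemma]\label{lem:fundamental}
Consider a sharing evaluation of $e$ in $\gamma$, with result $y$ and linear map $L$. If $\tilde\gamma\rel(\gamma,\dot\gamma)$, then $\sem e\circ\tilde\gamma$ is a curve and $\sem e\circ\tilde\gamma\rel(y,L\dot\gamma)$.
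\end{lemma}

\begin{proof}
We use induction on the evaluation. The pure cases follow from the chain rule and from the fact that related values select the same branch of a case expression. For $\kw{return}$, the conditions \eqref{eq:rel} hold because the one-leaf tree has slot derivative $\mathrm{id}$. For $\omega$, the second condition is the definition of $\zeta$, and the third is an identity in the zero space.

For $\kw{handle}$, the reference value at $s=0$ is $u_0^h(x)=t^h(x)$. Its derivative is $\zeta(x)+\sum_o\partial_ou_0(x)\,\dot x_o$. By the third condition of \eqref{eq:rel}, this equals \eqref{eq:handle}.

For $\kw{bind}(e;x.e')$, the induction hypothesis for $e$ supplies $i(o)$, $\dot x_o$ and $u_s$. Fix a leaf $o$ and put $i=i(o)$. The curve $(\tilde\gamma,\tilde x_o)$ is related to $((\gamma,x_i),(\dot\gamma,\dot x_o))$. By the induction hypothesis for the run of slot $i$, the continuation at $o$ is a curve related to $[t_i;y_{i1},\dots,y_{in_i}]$ with tangent
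\[
(\zeta_o,(\mu_{oj})_j):=L_i(\dot\gamma,\dot x_o).
\]
Let $j(o,o')$, $\dot y_{oo'}$ and $u_{o,s}$ witness this, where $o'$ ranges over the leaves of that curve.

Since $u_0^h=t^h$, Equation~\eqref{eq:weight} gives $\sum_{i(o)=i}\partial_ou_0=w_{t,i}S_{t,i}$. Combining this with \eqref{eq:rel} and the linearity of $L_i$, we obtain
\begin{equation}\label{eq:key}
\sum_{i(o)=i}\partial_ou_0\otimes L_i(\dot\gamma,\dot x_o)=S_{t,i}\otimes L_i(w_{t,i}\dot\gamma,\mu_i).
\end{equation}
The last factor is \eqref{eq:run}.

The leaves of the reference result are the pairs $(o,o')$. Give such a leaf the slot $c(i(o),j(o,o'))$ and the tangent $\dot y_{oo'}$. Its curve is related to the outcome in that slot, since $c$ identifies only equal outcomes. Let $u_s'$ be the relabelled tree. We check the three conditions of \eqref{eq:rel}.

First, $u_{o,0}^h=t_{i(o)}^h$, so $(u_0')^h(v)=t^h(\bar v)=(t')^h(v)$. Second, the chain rule and the first component of \eqref{eq:key} give
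\[
\frac{\partial (u_s')^h(v)}{\partial s}\Big|_{s=0}=\zeta(\bar v)+\sum_o\partial_ou_0(\bar v)\,\zeta_o(v^{i(o)})=\zeta'(v).
\]
Third, fix $(i,j)$ and sum over the leaves with $i(o)=i$ and $j(o,o')=j$:
\begin{align*}
\sum_{o,o'}\partial_{(o,o')}u_0'(v)\otimes\dot y_{oo'}
&=\sum_{o,o'}\partial_ou_0(\bar v)\,\partial_{o'}u_{o,0}(v^i)\otimes\dot y_{oo'}\\
&=\sum_{o}\partial_ou_0(\bar v)\,S_{t_i,j}(v^i)\otimes\mu_{oj}&&\text{by \eqref{eq:rel} for }u_{o,s}\\
&=S_{t,i}(\bar v)\,S_{t_i,j}(v^i)\otimes\mu_{ij}&&\text{by \eqref{eq:key}}\\
&=S_{t',c(i,j)}(v)\otimes\kappa_{ij}\mu_{ij}&&\text{by \eqref{eq:kappa}.}
\end{align*}
Summing over the pairs with $c(i,j)=l$ gives $S_{t',l}\otimes\mu_l'$, as required.
\end{proof}

\begin{theorem}[Correctness]\label{th:correct}
Let $h$ have rank one, and let a program denote $F$. Every sharing evaluation at an input $\theta$ returns $F(\theta)$, and its linear map is $DF(\theta)$.
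\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:fundamental} to the curves $s\mapsto\theta+s\dot\theta$.
\end{proof}

\section{The cost of backpropagation}
\label{sec:cost}

A differentiation algorithm is given a program and the record of a sharing evaluation, including its intermediate values and its merges. A \emph{query} to a primitive $g$ returns one of $g(x)$, $Dg(x)\xi$ and $Dg(x)\tp\eta$, at arguments chosen by the algorithm. When we count queries, all other computation is free.

When we measure time, we use a random-access machine with unit-cost real arithmetic and zero tests, and we charge $c_g$ for a query to $g$. For a weighted sum, $\Phi$ and $D\Phi$ cost $O(1)$. The coefficient map $r\mapsto(b_\omega(r),(w_{\omega,j}(r))_j)$ and its transposed derivative cost $O(1+q_\omega+n_\omega)$, like the operation itself. Implied constants may depend on $h$, but not on the program or its input.

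\subsection{Upper bounds for rank one}

\begin{proposition}\label{prop:query}
If $h$ has rank one, the gradient can be computed with one query $Dg(x)\tp\eta$ for each call $g(x)$ in the given sharing evaluation, and no other queries.
\end{proposition}

\begin{proof}
Number the calls in order of evaluation, and let $J_k$ be the Jacobian at call $k$. Because \eqref{eq:run} applies each $L_i$ once, the tangent transformation applies each $J_k$ once. Its other steps are linear maps determined by $h$ and the record. Hence there are known matrices $B_{kl}$ and $C_l$ such that it computes
\[
\eta_0=\dot\theta,\qquad \eta_k=J_k\sum_{l<k}B_{kl}\eta_l\quad(k\ge1),\qquad L\dot\theta=\sum_lC_l\eta_l.
\]
In decreasing order of $l$, compute $\bar\eta_l=C_l\tp+\sum_{k>l}B_{kl}\tp\bigl(J_k\tp\bar\eta_k\bigr)$. Each vector $J_k\tp\bar\eta_k$ takes one query, and $\bar\eta_0=L\tp$ is the gradient by Theorem~\ref{th:correct}.
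\end{proof}

\begin{proposition}\label{prop:linear}
If $h$ is a weighted sum, the gradient can be computed in time $O(T)$ from any sharing evaluation of cost $T$.
\end{proposition}

\begin{proof}
We build a linear circuit for $L$ in time $O(T)$ and then transpose it.

\emph{Finite representation.} Annotate each computation with the offset $b$ and weights $w_i$ of \eqref{eq:nf}. These depend only on $t^h$, since $\Phi$ has open image. Represent the component $\zeta$ of its tangent by $\dot b\in V$ and $\dot w_i\in\R$, where
\[
\zeta(v)=D\Phi(t^h(v))^{-1}\Bigl(\dot b+\sum_i\dot w_i\,\Phi(v_i)\Bigr).
\]
For $\kw{return}$ we have $(b,w_1)=(0,1)$ and $(\dot b,\dot w_1)=0$. For $\omega$, differentiating \eqref{eq:ws} shows that $(\dot b,\dot w)$ is the derivative of the coefficient map applied to $\dot r$. For a handler call with result $y$, Equation~\eqref{eq:handle} becomes
\[
D\Phi(y)^{-1}\Bigl(\dot b+\sum_i\bigl(\dot w_i\,\Phi(x_i)+D\Phi(x_i)\,\mu_i\bigr)\Bigr).
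\]
For a bind, let $(b_i,w_{ij})$ annotate the result of run $i$, and let $(\dot b_i,\dot w_{ij},\mu_{ij})$ represent \eqref{eq:run}. Substituting \eqref{eq:nf} into \eqref{eq:subst} and \eqref{eq:bind} gives
\begin{equation}\label{eq:wsbind}
\begin{gathered}
b'=b+\sum_iw_ib_i,\qquad \dot b'=\dot b+\sum_i(\dot w_ib_i+\dot b_i),\\
w_l'=\sum_{c(i,j)=l}w_iw_{ij},\qquad \dot w_l'=\sum_{c(i,j)=l}(\dot w_iw_{ij}+\dot w_{ij}),\qquad \mu_l'=\sum_{c(i,j)=l}\mu_{ij}.
\end{gathered}
\end{equation}

\emph{Delayed scaling.} Store a tangent as a pair of a known scalar and a pointer to a record, standing for that multiple of the record. The record of a real is a wire of the circuit. The record of a tuple or injection is an array of such pairs. The record of a computation holds wires for $\dot b$ and the $\dot w_i$, and pairs for the $\mu_i$.

Scaling a tangent and extracting a component now take constant time. Adding the tangents of two equal outcomes takes one traversal, which is paid for by the charge for the discarded outcome. So each rule takes time proportional to its cost, apart from the scaling of the environment in \eqref{eq:run}.

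\emph{Scaling the environment.} We perform this scaling only when a variable is read. The runs form a tree under nesting, with the whole evaluation as its root, and each run has the weight of its slot. Suppose a variable is bound in a run $R'$ and read in a descendant $R$. (The variable of a bind counts as bound in its own run.) Its tangent must be multiplied by the product of the weights on the path from $R'$, excluded, to $R$, included.

For each run $R$, store the number $z_R$ of zero weights and the product $\pi_R$ of the non-zero weights on the path from the root. The required factor is $\pi_R/\pi_{R'}$ if $z_R=z_{R'}$, and $0$ otherwise. Entering a run and reading a variable therefore take constant time.

\emph{Transposition.} The circuit has $O(T)$ additions and scalar multiplications, one gate $Dg(x)$ for each primitive call, and one derivative of a coefficient map for each operation. A reverse sweep applies the transpose of each gate once and takes time $O(T)$. It returns the gradient by Theorem~\ref{th:correct}.
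\end{proof}

\subsection{Lower bounds for separating handlers}

A separating handler lets a program pass two equal arguments through a single run of a subroutine and afterwards recover the two results individually, to first order. Nesting this construction doubles the number of distinguishable calls at each level.

A \emph{selection} is a matrix with entries in $\{0,1\}$ and at most one $1$ in each row. We identify a term having one free variable with the function it denotes.

\begin{lemma}[Separation]\label{lem:gadget}
Let $h$ be separating. Let $G:\R^n\to\R^n$ be a term with $G(0)=0$, and let $B_0,B_1:\R^{n'}\to\R^n$ and $A_0,A_1:\R^n\to\R^{n'}$ be selections, where $n'\le n$. There is a term $G':\R^{n'}\to\R^{n'}$ with
\[
G'(0)=0,\qquad DG'(0)=A_0\,DG(0)\,B_0+A_1\,DG(0)\,B_1.
\]
Its maximal evaluation at $0$ evaluates $G$ once, at $0$, and has additional cost $O(n)$. Its text consists of one copy of $G$ and $O(n)$ further symbols. The further primitives are addition, multiplication and constants from a finite set depending only on $h$.
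\end{lemma}

\begin{proof}
Take $u$ from Lemma~\ref{lem:twopoint}. The functionals $f\mapsto\eta\tp f(v,z)\,\xi$ separate the points of the space spanned by its two derivatives. So we can fix $(v^a,z^a,\xi^a,\eta^a)$, for $a=0,1$, such that the $2\times2$ matrix
\[
K_{ab}=(\eta^a)\tp\,\partial_{x_b}u^h(v^a,v^a,z^a)\,\xi^a
\]
is invertible.

Using operations, binds and case expressions, write a closed term $\hat u:\kw M\,\underline{s+2}$ that denotes $u$, with its variables encoded as injections. On input $x$, the term $G'$ first binds, with $\kw{let}$, two computations of type $\kw M(\real^n\sqcup\underline s)$:
\begin{align*}
m&=\kw{bind}\bigl(\hat u;\ o.\,\kw{case}\ o\ \kw{of}\ \{x_b\to\kw{return}(\kw{in}_1(B_bx)),\ z_l\to\kw{return}(\kw{in}_2\,l)\}\bigr),\\
m'&=\kw{bind}\bigl(m;\ o.\,\kw{case}\ o\ \kw{of}\ \{\kw{in}_1y\to\kw{return}(\kw{in}_1G(y)),\ \kw{in}_2\,l\to\kw{return}(\kw{in}_2\,l)\}\bigr).
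\end{align*}
Next, for $a=0,1$ and $k=1,\dots,n$, it computes
\[
\begin{aligned}
e_{ak}=\kw{handle}\bigl(\kw{bind}\bigl(m';\ o.\,\kw{case}\ o\ \kw{of}\ \{&\kw{in}_1y\to\kw{return}(v^a+y_k\xi^a),\\
&\kw{in}_2\,l\to\kw{return}(z^a_l)\}\bigr)\bigr).
\end{aligned}
\]
Finally it returns $A_0\hat y^0+A_1\hat y^1$, where
\[
\hat y^b_k=\sum_a(K^{-1})_{ba}\,(\eta^a)\tp\bigl(e_{ak}-u^h(v^a,v^a,z^a)\bigr).
\]

Put $y^b=G(B_bx)$. In the reference semantics, $e_{ak}=u^h(v^a+y^0_k\xi^a,\,v^a+y^1_k\xi^a,\,z^a)$. By the definition of $K$, it follows that $\hat y^b=y^b+O(\|y^0\|^2+\|y^1\|^2)$. This gives the stated value and derivative.

At $x=0$, the outcomes $\kw{in}_1(B_0x)$ and $\kw{in}_1(B_1x)$ are equal. They are merged at cost $O(n)$, so the evaluation of $m'$ runs $G$ once. Each of the $2n$ values $e_{ak}$ costs $O(1)$. The trees of $m$, $m'$ and the handled computations have the size of $u$, so the additional cost remains $O(n)$ if comparisons and folds are charged as well.
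\end{proof}

\begin{proposition}\label{prop:trace}
Let $h$ be separating, and let $N$ be a power of two. There is a program with one real input, using a primitive $g:\R^N\to\R^N$, with the following properties. For every linear $g$, its maximal evaluation at $0$ calls $g$ once and costs $c_g+O(N)$. Every deterministic algorithm that computes its derivative at $0$ for all linear $g$ makes at least $N$ queries to $g$ in the worst case.
\end{proposition}

\begin{proof}
Write $g(x)=Jx$ and put $G_0=g$. Obtain $G_j$, on $\R^{N/2^j}$, from $G_{j-1}$ by Lemma~\ref{lem:gadget}. Here $B_0,B_1$ are the inclusions as the first and second half of the coordinates, and $A_b=B_b\tp$. Then $DG_j(0)$ is the sum of the two diagonal blocks of $DG_{j-1}(0)$, so it has the same trace. The program $F=G_{\log_2N}$ therefore has $F'(0)=\tr J$. Its cost is $c_g+O(N+N/2+\cdots)$. The record of its evaluation does not depend on $J$.

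Each query returns a product $J\xi$ or $J\tp\eta$. Run the algorithm with $J=0$, and suppose it makes fewer than $N$ queries. Let $U$ and $W$ be the spans of the queried vectors $\xi$ and $\eta$, respectively. Then $\dim U^\perp+\dim W^\perp>N$, so these two subspaces are not orthogonal. Choose $\alpha\in W^\perp$ and $\beta\in U^\perp$ with $\beta\tp\alpha\ne0$. The matrix $J=\alpha\beta\tp$ gives the same answers as $0$ but has non-zero trace, so the algorithm errs on one of the two.
\end{proof}

The bound is attained, since $N$ queries reveal all of $J$. We next show that the difficulty persists when the primitives are known.

In the \emph{$k$-orthogonal vectors} problem, one is given sets $X_1,\dots,X_k\subseteq\{0,1\}^d$ of size $n$. The question is whether there are $\alpha^i\in X_i$ with $\alpha^1_j\cdots\alpha^k_j=0$ for all $j$. We use the following result of \citet{williams2005}; see \citet{vassilevska2018} for general $k$. Under SETH, for every $k\ge2$ and $\varepsilon>0$, no word-RAM algorithm solves this problem in time $n^{k-\varepsilon}d^{O(1)}$.

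\begin{proposition}\label{prop:seth}
Let $h$ be separating, and assume SETH. There is a finite set of constants such that the following holds for programs with one real input whose primitives are these constants, addition and multiplication. For no $\varepsilon>0$ can a word-RAM algorithm approximate $F'(0)$ within $1/3$ in time $O(T^{2-\varepsilon})$, where $T$ bounds both the length of the program and the cost of its maximal evaluation at $0$.
\end{proposition}

\begin{proof}
Given $X_1,X_2$, index input coordinates by $\alpha\in X_1$ and output coordinates by $\beta\in X_2$. Let $G_0$ compute the sum of its inputs and copy it to each output. All entries of $DG_0(0)$ are then $1$. For $j=1,\dots,d$, obtain $G_j$ from $G_{j-1}$ by Lemma~\ref{lem:gadget}, with
\[
B_0=\operatorname{diag}(1-\alpha_j),\quad A_0=\mathrm{id},\qquad B_1=\operatorname{diag}(\alpha_j),\quad A_1=\operatorname{diag}(1-\beta_j).
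\]
This multiplies the $(\beta,\alpha)$ entry of the Jacobian by $(1-\alpha_j)+\alpha_j(1-\beta_j)=1-\alpha_j\beta_j$. For $F(\theta)=\sum_\beta G_d(\theta,\dots,\theta)_\beta$, the derivative $F'(0)$ is therefore the number of orthogonal pairs.

The length and the cost are $O(nd)$. All real values in the evaluation at $0$ lie in a finite set depending only on $h$, so both the program and its record can be written down symbolically in time $O(nd)$. An algorithm as in the statement would thus solve orthogonal vectors in time $O(nd+(nd)^{2-\varepsilon})$.
\end{proof}

\subsection{Dichotomy Theorem}

We say that $h$ has \emph{cheap gradients} if a deterministic algorithm, accessing primitives through queries, computes the gradient in time $O(T)$ from every sharing evaluation of cost $T$, for all choices of smooth primitives and their costs.

\begin{theorem}[Dichotomy Theorem]\label{th:main}
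Let $h$ be a smooth handler on $\R^p$ for a discrete-output signature. Exactly one of the following holds.
\begin{enumerate}
\item The handler has rank one, and the gradient of every program, at every input, can be computed with one transposed-derivative query for each primitive call in any sharing evaluation.
\item The handler is separating, and for arbitrarily large $N$ there is a program whose maximal evaluation at $0$ calls a primitive $\R^N\to\R^N$ once, while deterministic computation of its derivative at $0$ needs $N$ queries to that primitive in the worst case. Such a handler does not have cheap gradients.
\end{enumerate}
If $h$ has a choice, then, in the cost model of this section,
\[
h\text{ has cheap gradients}\iff h\text{ has rank one}\iff h\text{ is a weighted sum}.
\]
\end{theorem}

\begin{proof}
The query bounds are Propositions~\ref{prop:query} and~\ref{prop:trace}. Taking $c_g=2N$ in the latter gives $T=O(N)$, while the queries take time at least $2N^2$. So cheap gradients imply rank one. If $h$ has a choice, rank one implies that it is a weighted sum by Theorem~\ref{th:rigidity}. Weighted sums have cheap gradients by Proposition~\ref{prop:linear}.
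\end{proof}

A program with a separating handler can still be differentiated by unfolding it. The theorem says that the savings obtained by merging cannot, in general, be passed on to the derivative. For a handler of rank one that is not a weighted sum, and hence has no choice, we claim only the query bound.

\section{Returning to the example}
\label{sec:return}

We encode Section~\ref{sec:example} with a binary operation $\kw{avg}$, handled by $(v,v')\mapsto(v+v')/2$, and one outer bind for each stage. At $\theta=(1,\dots,1)$, the outcomes after stage $i$ are $s=0,\dots,i$. Starting from $w^0_0=1$ and $\mu^0_0=0$, and reading out-of-range entries as zero, Equation~\eqref{eq:wsbind} gives
\[
w^i_s=\tfrac12\bigl(w^{i-1}_s+w^{i-1}_{s-1}\bigr),\qquad
\mu^i_s=\tfrac12\bigl(\mu^{i-1}_s+\mu^{i-1}_{s-1}+w^{i-1}_{s-1}\dot\theta_i\bigr),
\]
and the output tangent is $\sum_sf'(s)\mu^n_s$. The transposed recursion is
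\[
\bar\mu^n_s=f'(s),\qquad \bar\mu^{i-1}_s=\tfrac12\bigl(\bar\mu^i_s+\bar\mu^i_{s+1}\bigr),\qquad
\partial_iF=\tfrac12\sum_sw^{i-1}_s\,\bar\mu^i_{s+1}.
\]
It yields all $n$ sensitivities in $O(n^2)$ steps.

When weights are positive, one may use the coordinates $\mu_i/w_i$ and $\dot w_i/w_i$, which are the mean displacement of an atom and the variation of its log-weight. A merge then takes a weighted average, and its transpose divides a cotangent among the colliding atoms in proportion to their weights. This recovers the collision rule of \citet{simm2026}.

Now add the decision operation $\kw{soft}$, handled by $(v,v')\mapsto\log(e^v+e^{v'})$. On its own it is a weighted sum with $\Phi=\exp$, so it has cheap gradients. In the tree $\kw{avg}(\kw{soft}(x,z),x)$, however, the two leaves labelled $x$ have derivatives
\[
\frac{1}{2(1+e^{v_z-v_x})}\qquad\text{and}\qquad\frac12.
\]
These are linearly independent, so the combined handler is separating. Cheap gradients are therefore not preserved by combining effects, even on a one-dimensional carrier.

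\section{Beyond gradients: higher derivatives}
\label{sec:beyond}

For straight-line programs, differentiation can be repeated with constant overhead at each order. This is why Hessian--vector products are cheap \citep{pearlmutter1994}. Proposition~\ref{prop:linear} cannot be iterated in this way, because its circuit is valid only at the input where the collisions occur. Under SETH, no other method restores the constant overhead.

\begin{proposition}
Fix $k\ge2$ and $\varepsilon>0$, and assume SETH. Consider programs with one real input, with the operation $\kw{cat}_k$ handled on $\R$, and with primitives $0$, $1$, addition and multiplication. No word-RAM algorithm computes $F^{(k)}(0)$ in time $O(T^{k-\varepsilon})$, where $T$ bounds the length of the program and the cost of its maximal evaluation at $0$.
\end{proposition}

\begin{proof}
Given $X_1,\dots,X_k$, use a variable $x_{i,\alpha}$ for each $i$ and $\alpha\in X_i$, and put $f_0(x)=\prod_i\sum_{\alpha\in X_i}x_{i,\alpha}$. For $j\le d$ and $l\le k$, let $B_{jl}$ multiply $x_{i,\alpha}$ by $\alpha_j$ if $i<l$, by $1-\alpha_j$ if $i=l$, and by $1$ if $i>l$. Define
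\[
f_j(x)=\kw{handle}\Bigl(\kw{bind}\bigl(\kw{bind}(\kw{cat}_k(0);\,l.\,\kw{return}(B_{jl}x));\ y.\,\kw{return}(f_{j-1}(y))\bigr)\Bigr),
\]
where the dependence on $l$ is a case expression. Then $f_j(x)=\sum_lf_{j-1}(B_{jl}x)$. Passing from $f_{j-1}$ to $f_j$ multiplies the coefficient of $x_{1,\alpha^1}\cdots x_{k,\alpha^k}$ by
\[
\sum_{l=1}^k\alpha^1_j\cdots\alpha^{l-1}_j(1-\alpha^l_j)=1-\alpha^1_j\cdots\alpha^k_j.
\]
Thus $F(\theta)=f_d(\theta,\dots,\theta)$ is $\theta^k$ times the number of orthogonal $k$-tuples. At $\theta=0$, the $k$ outcomes at each level coincide, so each $f_j$ runs once. The length and the cost are $O(k^2nd)$, and the claim follows from the hardness of $k$-orthogonal vectors.
\end{proof}

We do not prove time upper bounds matching this proposition or Proposition~\ref{prop:seth}.

\section{Related work}

The closest work is that of \citet{simm2026}. We take from it the language, the restriction to discrete outputs, and the idea of keeping one cotangent for each distinct outcome. Its rules for probability and multisets are transposes of special cases of \eqref{eq:wsbind}. The collision rank, its classification and the cost bounds are the additions made here. \citet{smeding2024} analyse the cost of CHAD for pure programs, where it is also necessary to avoid work proportional to the size of the environment. Our use of curves in a logical relation follows \citet{huot2020}. Obtaining reverse mode by transposing a linear tangent program is classical; \citet{radul2023} give a language-level account.

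Differentiation of exact inference with respect to weights is well established \citep{darwiche2003}, and our pairs $(w_i,\mu_i)$ of a weight and an unnormalised first moment are those of the expectation semiring of \citet{eisner2002}. In those settings, the states that are merged do not depend on the parameters. That AD can fail at equality tests is the if-problem of \citet{beck1994}. \citet{mazza2021} show that, for PCF with suitable primitives, the failures are confined to a null set. Such a guarantee does not cover the lattice of Section~\ref{sec:example}, which recombines only on a null set. \citet{kreikemeyer2023} observe gradient errors caused by approximate merging of paths. ADEV \citep{lew2023} and GradInf \citep{arya2026} construct stochastic estimators, whereas we compute exact derivatives. Handlers have also been used to implement backpropagation \citep{devilhena2023,sanada2026}, which is a different question from differentiating them.

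Theorem~\ref{th:rigidity} has the same kind of conclusion as the characterisation of quasi-arithmetic means by bisymmetry \citep{aczel1948}, the parallelisation criteria of web geometry \citep{blaschke1938}, and the theorem that abelian algebras in congruence-modular varieties are affine \citep{herrmann1979}. Its hypothesis, proportionality of leaf derivatives, is forced here by the cost of differentiation. The adversary argument for the trace is folklore, and reductions from orthogonal vectors are a standard tool \citep{williams2005,vassilevska2018}. Lemma~\ref{lem:gadget} makes both applicable to every separating handler.

\end{document}
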